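# A Sharp $\kappa^{4/3}$ Threshold for Tuning mS2GD by the Mean of Barzilai–Borwein Step Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barzilai–Borwein (BB) step sizes are often reported to make variance-reduced methods as fast as their best-tuned versions. We determine when this is true for mini-batch semi-stochastic gradient descent (mS2GD) whose step size is the running mean of earlier BB values, computed from subgradients and optionally capped. Let $\kappa$ be the condition number, $b$ the mini-batch size and $m\ge 200b\kappa$ the inner-loop length. For every closed convex regularizer, $\tilde O((1+\kappa^{2/3}/\sqrt{mb})\log(1/\varepsilon))$ epochs suffice, although the BB values have no positive lower bound. With $n$ samples, this gives $\tilde O(n+\sqrt n\,\kappa^{2/3}+\kappa^{7/6})$ gradient evaluations. For $b=1$, $n\ge\kappa$ and a polylogarithmic cap, we prove a matching lower bound. With or without the cap, the threshold $m=\kappa^{4/3}$ for recovering the tuned rate has the best possible exponent. The loss arises because one end of the secant is also the snapshot of the gradient estimator. Moving that end costs one more full gradient per epoch and gives complexity $\tilde O(n+\kappa)$.

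Keywords: Adaptive step size; Barzilai–Borwein method; lower bound; mS2GD algorithm; non-smooth optimization

## INTRODUCTION

Many learning tasks, including logistic regression with an elastic-net penalty, take the form

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

Here each $f_i$ is convex and $L$-smooth, $R$ is convex and possibly non-smooth, and $P$ is $\mu$-strongly convex. We write $\kappa=L/\mu$. With a tuned constant step size, Prox-SVRG (Xiao & Zhang 2014) and mS2GD (Konečný et al. 2016) solve (1) to accuracy $\varepsilon$ with $O((n+\kappa)\log(1/\varepsilon))$ component gradients.

To avoid tuning, Tan et al. (2016) applied the formula of Barzilai and Borwein (1988) to consecutive snapshots. Their experiments match the best-tuned method. Their theorem, for smooth problems, needs an inner loop of order $\kappa^3$ and gives a factor $1-\Theta(1/\kappa)$ per epoch. They also proposed, without analysis, a geometric mean of past BB values. Li, Wang and Giannakis (2020) obtained $O((n+\kappa^2)\log(1/\varepsilon))$ for smooth problems. Yang et al. (2018) brought the BB step to mS2GD. Jin et al. (2026) analyzed a BB rule that is clipped to an interval depending on the problem constants.

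Shi, Shuib and Alwadood (2026) proposed mS2GD-PDSBB, which combines three features. Its secant is formed from subgradients of $P$, its inner loop has random length, and it uses the mean of the earlier step sizes when the BB denominator is below a fixed tolerance. They state a linear rate that does not depend on the step sizes actually taken. Their proof substitutes an upper bound for the step size in a term where a lower bound is needed, and the statement fails in general. For example, let every $f_i(w)=\mu w^2/2$, let $R=0$, and start so near zero that the tolerance is never exceeded. The step size then keeps its initial value, which may be arbitrarily small.

The underlying question remains: *does the mean of the BB values rise to a useful size by itself?* The usual estimate $\|s\|^2/s^Ty\ge1/L$ for a secant pair $(s,y)$ loses a factor $\kappa$. For subgradients it is false, since a short step across a kink can have a large $y$.

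We answer this question for the rule that uses the mean in every epoch. Theorem 1 is an upper bound for all problems (1), and Theorem 2 is a matching lower bound. Theorem 3 removes the remaining loss by changing one secant point. Table 1 compares these results with earlier guarantees for BB rules. Throughout, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

TABLE 1. Gap analysis of gradient complexity for BB step sizes, without logarithmic factors

| No | Result | Non-smooth $R$ | Complexity | Matching lower bound |
|---|---|---|---|---|
| 1 | Tan et al. (2016) | No | $n\kappa+\kappa^4$ | No |
| 2 | Li, Wang & Giannakis (2020) | No | $n+\kappa^2$ | No |
| 3 | Theorems 1 and 2 | Yes | $n+\sqrt n\,\kappa^{2/3}+\kappa^{7/6}$ | For the capped rule, $b=1$, $n\ge\kappa$ |
| 4 | Theorem 3 | Yes | $n+\kappa$ | Not claimed |

The next section gives the algorithm and its convergence analysis. We then derive the complexity, prove the lower bound, show how to avoid it, and conclude.

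## MATERIALS AND METHODS

### THE MS2GD-MBB ALGORITHM

Write $F_I=\frac1b\sum_{i\in I}f_i$ for a mini-batch $I$ of size $b$. The optimality condition of a proximal step $w_{t+1}=\operatorname{prox}_{\eta R}(w_t-\eta G_t)$ supplies the subgradient

$$g_{t+1}=\nabla F(w_{t+1})-G_t+\frac{w_t-w_{t+1}}{\eta}\in\partial P(w_{t+1}).\tag{2}$$

We form the secants from these subgradients.

**Algorithm 1: mS2GD with mean BB step size (mS2GD-MBB)**

1. Input: $m$, $b$, a cap $\Gamma\in[1,\infty]$, a point $\tilde w_0$, a subgradient $\tilde g_0\in\partial P(\tilde w_0)$, and $\eta_0=\gamma_0>0$.
2. For $k=0,1,\dots$ perform lines 3–7 (epoch $k$).
3. If $k>0$, set
$$\eta_k=\frac1k\sum_{i=0}^{k-1}\gamma_i,\qquad\gamma_k=\min\Big\{\frac bm\frac{\|s_k\|^2}{s_k^Ty_k},\ \Gamma\eta_k\Big\},$$
with $\gamma_k=\eta_k$ if $s_k=0$.
4. Set $w_0=\tilde w_k$ and draw $t_k$ uniformly from $\{1,\dots,m\}$.
5. For $t=0,\dots,t_k-1$, draw a uniform mini-batch $I_t$ and set
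$$G_t=\nabla F_{I_t}(w_t)-\nabla F_{I_t}(\tilde w_k)+\nabla F(\tilde w_k),\qquad w_{t+1}=\operatorname{prox}_{\eta_kR}(w_t-\eta_kG_t).$$
6. Set $\tilde w_{k+1}=w_{t_k}$ and $\tilde g_{k+1}=g_{t_k}$.
7. Set $s_{k+1}=\tilde w_{k+1}-\tilde w_k$ and $y_{k+1}=\tilde g_{k+1}-\tilde g_k$.

Three remarks explain the design.

a) The step size $\eta_k$ is the fallback value of mS2GD-PDSBB after a run of BB steps. Here it is used in every epoch. The cap replaces the absolute tolerance by a relative one, and $\Gamma=\infty$ removes it.

b) The subgradient $\tilde g_{k+1}$ needs no extra gradient, because the next epoch computes $\nabla F(\tilde w_{k+1})$ anyway.

c) Let $\mathcal F_k$ be the history before epoch $k$. Both $\eta_k$ and $\eta_{k+1}$ are $\mathcal F_k$-measurable, and $k\eta_k$ is non-decreasing.

**Assumption 1** Each $f_i$ is convex and has an $L$-Lipschitz gradient. The function $R$ is proper, closed and convex.

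**Assumption 2** The function $P$ is $\mu$-strongly convex, with $\mu\le L$ and minimum value $P_*$.

**Assumption 3** The parameters satisfy $m\ge200b\kappa$ and $\eta_0\le b/(m\mu)$.

Strong convexity gives $s^Ty\ge\mu\|s\|^2$ for every secant pair. Hence a valid $\eta_0$ can be computed from any two points, and for all $k$

$$\gamma_k,\ \eta_k\le\frac b{m\mu}\le\frac1{200L}.\tag{3}$$

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Define

$$V(u,w)=\frac1n\sum_{i=1}^n\|\nabla f_i(u)-\nabla f_i(w)\|^2\le L^2\|u-w\|^2 .$$

The variance of $\nabla F_I(u)-\nabla F_I(w)$ is at most $V(u,w)/b$ (Konečný et al. 2016).

When discussing one epoch, we denote its snapshot by $\tilde w$ and its step size by $\eta\le1/(200L)$, and put

$$\tau=m\eta,\qquad\nu=\eta L/b,\qquad\zeta_t=G_t-\nabla F(w_t).$$

For the analysis, the inner loop is continued up to $t=m$. The output index is independent of this path.

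The argument rests on a dichotomy. Either an epoch reduces a suitable potential, or its path is nearly a straight line, in which case a large BB value is likely. The first two lemmas adapt the analysis of Xiao and Zhang (2014) to a comparison point that moves along a line.

**Lemma 1** Let $F$ be convex and $L$-smooth, $\eta\le1/(2L)$, $\mathbb E\zeta=0$, and $w^+=\operatorname{prox}_{\eta R}(w-\eta\nabla F(w)-\eta\zeta)$. For any fixed $a\in\mathbb R^d$ and $u\in\operatorname{dom}R$,

$$\mathbb E\|w^+-u\|^2+2\eta\,\mathbb E[P(w^+)-P(u)-a^T(w^+-u)]\le\|w-\eta a-u\|^2+2\eta^2\mathbb E\|\zeta\|^2+2\eta^3L\|a\|^2 .$$

**Proof** Put $o=w^+-w+\eta a=-\eta(\nabla F(w)+\zeta+\xi-a)$, where $\xi\in\partial R(w^+)$. Then

$$\|w^+-u\|^2=\|w-\eta a-u\|^2+2o^T(w^+-u)-\|o\|^2.$$

Convexity and smoothness give

$$(\nabla F(w)+\xi)^T(w^+-u)\ge P(w^+)-P(u)-\tfrac L2\|w^+-w\|^2,$$

and $\eta L\|w^+-w\|^2\le\|o\|^2+2\eta^3L\|a\|^2$. Finally, $w^+$ is within $\eta\|\zeta\|$ of the non-random point $\operatorname{prox}_{\eta R}(w-\eta\nabla F(w))$. Hence $-\mathbb E\zeta^T(w^+-u)\le\eta\mathbb E\|\zeta\|^2$. ∎

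For a point $z$ and $a\in\partial P(z)$, let

$$P_a(w)=P(w)-P(z)-a^T(w-z)\ge0.$$

Smoothness and convexity of the $f_i$ give $V(w,z)\le2L[F(w)-F(z)-\nabla F(z)^T(w-z)]$. This is at most $2LP_a(w)$, since $a-\nabla F(z)\in\partial R(z)$. Therefore

$$V(u,w)\le4L\,(P_a(u)+P_a(w)).\tag{4}$$

Let $z_t=z_0-t\eta a$ for some point $z_0$. We call the epoch *$(\delta,\Delta)$-straight* along this line if $\delta\le\Delta$, $\tau\|a\|^2\le\Delta$, and each of the numbers

$$\|\tilde w-z_0\|^2/\tau,\qquad P_a(\tilde w),\qquad\max_{0\le t\le m}P_a(z_t),\qquad\eta^2L\|a\|^2$$

is at most $\delta$.

**Lemma 2** For $1\le T\le m$,

$$\begin{aligned}\mathbb E\|w_T-z_T\|^2+2\eta(1-4\nu)\sum_{t=1}^T\mathbb EP_a(w_t)\le{}&\|\tilde w-z_0\|^2+2\eta\sum_{t=1}^TP_a(z_t)\\&+8\eta\nu(T+1)P_a(\tilde w)+2T\eta^3L\|a\|^2.\end{aligned}\tag{5}$$

In a $(\delta,\Delta)$-straight epoch, for $0\le t\le m$ and $\Sigma=\sum_{j<m}\mathbb E\|\zeta_j\|^2$,

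$$\mathbb E\|w_t-z_t\|^2\lesssim\tau\delta,\quad\mathbb E\|w_t-\tilde w\|^2\lesssim\tau\Delta,\quad\sum_{j=0}^m\mathbb EP_a(w_j)\lesssim m\delta,\quad\eta\Sigma\lesssim m\nu\delta.\tag{6}$$

**Proof** Apply Lemma 1 with $u=z_{t+1}$, so that $w_t-\eta a-u=w_t-z_t$. By (4), $\eta\,\mathbb E\|\zeta_t\|^2\le4\nu(\mathbb EP_a(w_t)+P_a(\tilde w))$. Summing over $t$ gives (5). In a straight epoch its right side is at most $6\tau\delta$, which gives (6). ∎

The next lemma is the main tool. A single subgradient may be far from $a$. At a random time, however, it behaves like $a$ when tested against any sufficiently regular vector field. The proof uses dyadic summation in the manner of Young (1936), and comparison with earlier iterates as in Shamir and Zhang (2013).

**Lemma 3** Consider a $(\delta,\Delta)$-straight epoch with output $w^+$ and subgradient $g^+$. Let $\omega\in\{0,1\}$, and let $U$ be a vector field, fixed before the epoch, such that

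$$\|U(u)-U(w)\|^2\le\|u-w\|^2+\omega\,\frac{m\eta^2}{b}V(u,w).\tag{7}$$

Then, with $K=\eta L\sqrt{m/b}$,

$$\big|\mathbb E(g^+-a)^TU(w^+)\big|\lesssim\sqrt{\delta/\tau}\,\|U(\tilde w)\|+\big(\sqrt{\delta\Delta}+\omega\nu K\delta\big)\log m.$$

**Proof** Set $U_t=U(w_t)$ and

$$\pi_t=w_t-z_t-\eta(\nabla F(w_t)-\nabla F(\tilde w))+\eta\sum_{j<t}\zeta_j .$$

By (2), $\eta(g_{t+1}-a)=\pi_t-\pi_{t+1}$. Thus

$$\tau\,\mathbb E(g^+-a)^TU(w^+)=\mathbb E\sum_{t=0}^{m-1}(\pi_t-\pi_{t+1})^TU_{t+1}.\tag{8}$$

By (4) and (6), $\mathbb E\|\pi_t\|^2\lesssim\tau\delta$. Subtracting $U(\tilde w)$ from $U$ therefore changes (8) by $O(\sqrt{\tau\delta}\,\|U(\tilde w)\|)$, and we may assume $U_0=0$. Extend $w_t,\pi_t,U_t$ to all integers by keeping them constant for $t\le0$ and for $t\ge m$.

*Increments of the path.* Let $\phi_t=P(\tilde w)-\mathbb EP(w_t)$. Since $P_a\ge0$, (6) gives

$$\phi_t\le\delta+\|a\|\,\mathbb E\|w_t-\tilde w\|\lesssim\Delta.$$

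Lemma 1 with $a=0$ and $u=w_i$ gives, for $0\le i<j\le m$,

$$\mathbb E\|w_j-w_i\|^2\le2\eta\sum_{t=i+1}^j(\phi_t-\phi_i)+2\eta^2\sum_{t=i}^{j-1}\mathbb E\|\zeta_t\|^2.\tag{9}$$

The case $i=0$ shows that $-\sum_{t=0}^j\phi_t\le\eta\Sigma$. Hence, for $1\le l\le m$,

$$\sum_{t=0}^{m-l}(\phi_{t+l}-\phi_t)=\sum_{t=m-l+1}^m\phi_t-\sum_{t=0}^{l-1}\phi_t\lesssim l\Delta+\eta\Sigma.$$

Now sum (9) over all windows of length $h$, truncated to $[0,m]$. The last display handles the windows starting at $t\ge0$. Fewer than $h$ non-trivial windows start at $t<0$, and each contributes $O(\eta h\Delta+\eta^2\Sigma)$. We obtain

$$\sum_{t\in\mathbb Z}\mathbb E\|w_{t+h}-w_t\|^2\lesssim Q_h:=\eta h(h\Delta+m\nu\delta).\tag{10}$$

Define

$$X_h=\sum_{t=0}^{m-1}\mathbb E\|\pi_{t+h}-\pi_t\|^2,\qquad Y_h=\sum_{t=1}^m\mathbb E\|U_t-U_{t-h}\|^2 .$$

In $X_h$, the line contributes $O(mh^2\eta^2\|a\|^2)$ and the martingale contributes $O(\eta^2h\Sigma)$. Both are $O(Q_h)$. In $Y_h$, we can bound $V$ either by $L^2\|u-w\|^2$ or by (4) and (6). This gives

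$$X_h\lesssim\min\{Q_h,\ m\tau\delta\},\qquad Y_h\lesssim Q_h+\omega\min\{K^2Q_h,\ m\tau\delta\}.$$

If $h\Delta\ge m\nu\delta$, then $X_hY_h\lesssim m\tau\delta Q_h\lesssim h^2\tau^2\delta\Delta$. Otherwise $Q_h\le2h\tau\nu\delta$, and we use $X_hY_h\lesssim(1+\omega K^2)Q_h^2$. In both cases

$$\sqrt{X_hY_h}/h\lesssim\tau\big(\sqrt{\delta\Delta}+\omega\nu K\delta\big).\tag{11}$$

*Dyadic summation.* Let $S_h=h^{-1}\sum_{t\in\mathbb Z}(\pi_t-\pi_{t+h})^TU_t$. Then

$$S_h-S_{2h}=\frac1{2h}\sum_{t\in\mathbb Z}(\pi_t-\pi_{t+h})^T(U_t-U_{t-h}),$$

so $\mathbb E|S_h-S_{2h}|\le\sqrt{X_hY_h}/h$. The same bound holds for $\mathbb E|S_h|$ when $h\ge m$, because then $U_{t-h}=0$ for $t\le m$. The right side of (8) differs from $\mathbb ES_1$ by at most $\sqrt{X_1Y_1}$. Summing (11) over the powers of two below $2m$ completes the proof. ∎

We will take $U$ to be the expected displacement of the *next* epoch. Its regularity follows from a coupling of the kind used by Hardt, Recht and Singer (2016).

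**Lemma 4** Let $\Phi(u)$ be the expected output of an epoch with snapshot $u$ and fixed step size $\eta\le1/L$. Then

$$\|\Phi(u)-\Phi(u')\|^2\le\|u-u'\|^2+\frac{2m\eta^2}bV(u,u').$$

**Proof** Run both epochs with the same random choices, and let $o_t=w_t-w_t'$. The difference of the gradient estimates is $A_t-Z_t$. Here $A_t=\nabla F_{I_t}(w_t)-\nabla F_{I_t}(w_t')$, while $Z_t$ has conditional mean zero and second moment at most $V(u,u')/b$. Since the proximal map is non-expansive,

$$\mathbb E\|o_{t+1}\|^2\le\mathbb E\big[\|o_t\|^2-2\eta\,o_t^TA_t+2\eta^2\|A_t\|^2\big]+2\eta^2V(u,u')/b.$$

By co-coercivity, $\|A_t\|^2\le L\,o_t^TA_t$. Sum over $t$ and apply Jensen's inequality. ∎

Our potential is the gap between $P$ and its Moreau envelope,

$$\mathcal G_\lambda(w)=\max_u\Big\{P(w)-P(u)-\frac{\|u-w\|^2}{2\lambda}\Big\}.$$

The envelope itself was used as a potential by Davis and Drusvyatskiy (2019). Clearly $\mathcal G_\lambda$ is non-decreasing in $\lambda$. Substituting $u=w+\lambda v$ and using convexity shows that $\mathcal G_\lambda/\lambda$ is non-increasing.

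For epoch $k$, put $\lambda_k=4m\eta_k$, $z=\operatorname{prox}_{\lambda_kP}(\tilde w_k)$ and $a=(\tilde w_k-z)/\lambda_k\in\partial P(z)$. Define

$$\delta_k=P_a(\tilde w_k),\quad\Delta_k=\mathcal G_{\lambda_k}(\tilde w_k)=\delta_k+\frac{\lambda_k}2\|a\|^2,\quad\theta_k=\frac{\delta_k}{\Delta_k},\quad\Psi_k=\frac{\Delta_k}{\lambda_k}.$$

If $\tilde w_k$ is optimal, set $\theta_k=1$. Convexity and strong convexity give

$$P_a(\tilde w_k-\ell a)\le\Big(1-\frac\ell{\lambda_k}\Big)\delta_k\quad(0\le\ell\le\lambda_k),\qquad\delta_k\ge\frac\mu2\lambda_k^2\|a\|^2=\mu\lambda_k(\Delta_k-\delta_k).\tag{12}$$

In particular $\eta_k^2L\|a\|^2\le\kappa\delta_k/(8m^2)\le10^{-5}\delta_k$. So epoch $k$ is $(\delta_k,\Delta_k)$-straight with $z_0=\tilde w_k$.

**Lemma 5** For $J\ge1$ and $\Theta_J=\sum_{k=1}^{J-1}\theta_k$,

$$\mathbb E\big[(P(\tilde w_J)-P_*)\,e^{\Theta_J/16}\big]\le\frac{9bJ}{4m\mu\eta_0}\,(P(\tilde w_0)-P_*).$$

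**Proof** By (12), the average of $P_a(z_t)$ over $1\le t\le m$ is at most $\frac78\delta_k$. Since $\nu\le1/200$, inequality (5) gives

$$\mathbb E[P_a(\tilde w_{k+1})\mid\mathcal F_k]\le\frac{7/8+8\nu+10^{-5}}{1-4\nu}\,\delta_k\le\frac{15}{16}\delta_k.$$

Inserting $P(u)\ge P(z)+a^T(u-z)$ in the definition of $\mathcal G$ gives $\mathcal G_{\lambda_k}(w)\le P_a(w)+\lambda_k\|a\|^2/2$ for all $w$. Hence

$$\mathbb E[\mathcal G_{\lambda_k}(\tilde w_{k+1})\mid\mathcal F_k]\le(1-\theta_k/16)\Delta_k.$$

For $k\ge1$ we have $\lambda_{k+1}\ge\frac k{k+1}\lambda_k$. The two monotonicity properties of $\mathcal G$ then give $\Psi_{k+1}\le\frac{k+1}k\mathcal G_{\lambda_k}(\tilde w_{k+1})/\lambda_k$. Thus $e^{\Theta_k/16}\Psi_k/k$ is a supermartingale. As $\lambda_1=\lambda_0$, its initial mean is at most $\Psi_0\le(P(\tilde w_0)-P_*)/(4m\eta_0)$.

Finally, $P(\tilde w_k)-P(z)\le2\Delta_k$ and $P(z)-P_*\le\|a\|^2/(2\mu)\le\Psi_k/\mu$. By (3), $\lambda_k\le4b/\mu$, so $P(\tilde w_k)-P_*\le9b\Psi_k/\mu$. ∎

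It remains to show that $\theta_k$ cannot stay small. Set

$$N=1+\frac{\kappa^{2/3}}{\sqrt{mb}}.$$

**Lemma 6** There is an absolute constant $c_1>0$ with the following property. Suppose $k\ge1$, $\theta_k\le c_1/N$ and $\eta_{k+1}\le2\eta_k$. Then, conditionally on $\mathcal F_k$, with probability at least $1/4$ we have $s_{k+2}\ne0$ and

$$\frac bm\frac{\|s_{k+2}\|^2}{s_{k+2}^Ty_{k+2}}\ge\frac{c_1\eta_k}{\sqrt{N\theta_k}\,\log m}.$$

**Proof** Condition on $\mathcal F_k$, and omit the index $k$ from $\eta,\delta,\Delta,\theta$. The next step size $\eta'=\eta_{k+1}\in[\eta/2,2\eta]$ is then fixed. With $s=s_{k+2}$ and $y=y_{k+2}$,

$$s^Ty=(\tilde g_{k+2}-a)^Ts-(\tilde g_{k+1}-a)^Ts.\tag{13}$$

For the first term, continue the line from $z_0'=\tilde w_k-t_k\eta a$. Since $t_k\eta+m\eta'\le3\tau$, (12) still applies. Epoch $k+1$ is therefore $(\delta',\Delta+\delta')$-straight, where

$$\delta'=\delta+P_a(\tilde w_{k+1})+\frac{\|\tilde w_{k+1}-z_0'\|^2}{m\eta'}.$$

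By (6), $\mathbb E\delta'\lesssim\delta$. Apply Lemma 3 to this epoch with $U(w)=w-\tilde w_{k+1}$ and $\omega=0$. By the Cauchy–Schwarz inequality, the first term of (13) has mean $O(\sqrt{\delta\Delta}\log m)$.

For the second term, let $\Phi$ be the map of Lemma 4 for the step size $\eta'$, and put $U(w)=w-\Phi(w)$. Averaging over epoch $k+1$ turns this term into $(\tilde g_{k+1}-a)^TU(\tilde w_{k+1})$. By Lemma 4, $U/4$ satisfies (7) with $\omega=1$. An epoch from $\tilde w_k$ with step size $\eta'$ is also $(\delta,\Delta)$-straight, so (6) gives $\|U(\tilde w_k)\|\lesssim\sqrt{\tau\Delta}$. Applying Lemma 3 to epoch $k$, we obtain

$$\mathbb E\,s^Ty\lesssim\Delta\,(\sqrt\theta+\nu K\theta)\log m.$$

Since $\theta\le1/2$, (12) gives $4\mu m\eta\le2\theta$, and so $\eta L\le\kappa\theta/m$. Consequently

$$\nu K\theta\le\frac{\kappa^2\theta^3}{(mb)^{3/2}}\le(N\theta)^3,\qquad\mathbb E\,s^Ty\lesssim\Delta\sqrt{N\theta}\,\log m.\tag{14}$$

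For the numerator, (6) applied to both epochs gives $\mathbb E\|s+t_{k+1}\eta'a\|^2\lesssim\tau\delta$. Also $2\tau\|a\|^2=\Delta-\delta\ge\Delta/2$. With probability at least $1/2$ we have $t_{k+1}\ge m/2$, and then $t_{k+1}\eta'\|a\|\ge\sqrt{\tau\Delta}/8$.

For small $c_1$, Markov's inequality shows that each of the bounds

$$\|s+t_{k+1}\eta'a\|\le\sqrt{\tau\Delta}/16,\qquad s^Ty\le8\,\mathbb E\,s^Ty$$

fails with probability at most $1/8$. The second uses $s^Ty\ge0$. When all three events hold, $\|s\|^2\ge\tau\Delta/256$, and (14) gives the claim. ∎

**Theorem 1** Under Assumptions 1–3, let $J\ge1$ and $\Lambda=\log\big(Jb/(\mu\eta_0)\big)$. If $400\Lambda\le\Gamma\le\infty$, then Algorithm 1 satisfies

$$\mathbb E\sqrt{P(\tilde w_J)-P_*}\le\exp\Big(\Lambda-\frac{cJ}{N\Lambda^4}\Big)\sqrt{P(\tilde w_0)-P_*},$$

where $c>0$ is an absolute constant.

**Proof** Assumption 3 gives $\Lambda\ge\log m$. Put $A=128\Lambda$ and $\theta_*=c_2/(N\Lambda^4)$. Choose $c_2\le\min\{c_1,1\}$ so small that the bound in Lemma 6 is at least $A\eta_k$ whenever $\theta_k\le\theta_*$. We claim that

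$$\mathbb Ee^{-\Theta_J/16}\le2e^{-J\theta_*/1024}.\tag{15}$$

If $J<A$, the right side exceeds one, so assume $J\ge A$. Let $T_k=k\eta_k=\sum_{i<k}\gamma_i$. For $1\le k\le J-3$, consider the event

$$E_k=\{\theta_k>\theta_*\}\cup\{T_{k+3}\ge(1+A/J)T_k\}\in\mathcal F_{k+2}.$$

It holds surely if $\theta_k>\theta_*$ or $\eta_{k+1}>2\eta_k$. Otherwise Lemma 6 applies. Since $\Gamma\eta_{k+2}\ge\Gamma\eta_k/3\ge A\eta_k$, it gives $\gamma_{k+2}\ge AT_k/k$ with conditional probability at least $1/4$. Thus $\Pr(E_k\mid\mathcal F_k)\ge1/4$ in all cases.

There are at least $J/4$ indices $k=1,4,7,\dots$ not exceeding $J-3$. By the Azuma–Hoeffding inequality, at least $J/32$ of the corresponding events occur, except with probability $e^{-J/128}$.

The sequence $T_k$ is non-decreasing, and $T_J/T_1\le e^\Lambda$ by (3). Growth by the factor $1+A/J$ can therefore occur for at most $2J\Lambda/A=J/64$ of these indices. Outside the exceptional event, it follows that $\Theta_J\ge J\theta_*/64$. This proves (15).

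Lemma 5, (15) and the Cauchy–Schwarz inequality give the theorem. ∎

### COMPLEXITY ANALYSIS

By Theorem 1 and Markov's inequality, the gap is reduced by a factor $\varepsilon$ with probability $1-\varrho$ after

$$J=O\Big(N\Lambda^4\Big(\Lambda+\log\frac1{\varepsilon\varrho}\Big)\Big)$$

epochs. A small initial step size enters only through the logarithm $\Lambda$. The bound does not depend on the dimension or on any Lipschitz constant of $R$.

An epoch costs at most $n+2bm$ component gradients. Taking $b=1$ and $m=\max\{n,\lceil200\kappa\rceil\}$ gives the complexity

$$\tilde O\big((n+\sqrt n\,\kappa^{2/3}+\kappa^{7/6})\log(1/\varepsilon)\big).\tag{16}$$

More generally, $N\le2$ whenever $mb\ge\kappa^{4/3}$. In that range the number of epochs matches the bound for tuned mS2GD, up to logarithms.

## RESULTS AND DISCUSSION

We now show that the exponent $4/3$ is a property of the algorithm. In the test problem below, the motion of one slow coordinate creates sampling noise. This noise leaves a few other coordinates inside a one-sided quadratic penalty at the moment the snapshot is taken. The snapshot gradients then make those coordinates diffuse far away during the next epoch. This inflates $s^Ty$ and keeps the step size small.

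**Theorem 2** There are absolute constants $C,c>0$ with the following property. Let $b=1$, $m\ge200\kappa$ and $\Gamma\in[1,\infty]$, and let $n$ be a multiple of four. Suppose that the integer $J\ge C$ satisfies

$$J^3\big(\hat\Gamma^3\log J\big)^{14}\le c\,\frac{\kappa^2\sqrt{\min\{m,n\}}}{m^2},\qquad\hat\Gamma=\min\{\Gamma,J\}.\tag{17}$$

Then there are a differentiable problem satisfying Assumptions 1 and 2, a point $\tilde w_0$ and a step size $\eta_0\in[1/(mL),1/(m\mu)]$ such that, with probability at least $1/2$,

$$P(\tilde w_k)-P_*\ge\tfrac14\,(P(\tilde w_0)-P_*)\quad\text{for all }k\le J.$$

**Proof** *Step 1: the problem.* Put $L=4$, $\mu=4/\kappa$, $D=n/4$ and

$$p=\frac{c_0}{\hat\Gamma^3\log J},\quad\bar\eta=\frac1{4m\mu J},\quad q=\Big\lfloor\frac1{8\bar\eta}\Big\rfloor,\quad r=\lfloor p^7\min\{m,D\}\rfloor,\quad\beta=\frac1{\bar\eta r},$$

$$\psi=\mu/J^2,\qquad\chi=\bar\eta\sqrt\psi,\qquad\chi_0=p^3\chi/8.$$

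Here $c_0$ is a small absolute constant. The hidden constants below do not depend on it, and $C,c$ are chosen after it. The hypotheses give

$$J\bar\eta\le1/3200,\qquad\bar\eta^2\sqrt r\ge Jp^{-21/2}.\tag{18}$$

In particular $\mu\le\beta\le1$, $400J\le q\le r/12$ and $\psi\le r\chi^2$.

Write $w=(x,v)\in\mathbb R\times\mathbb R^D$. In this proof $v^+$ denotes the coordinatewise positive part. Index the $n$ components by $(j,\sigma,\xi)\in\{1,\dots,D\}\times\{\pm1\}^2$, and set

$$f_{j,\sigma,\xi}(w)=\frac12(\sqrt\mu\,x+\sigma v_j)^2+\frac{1+\xi}2\|v^+\|^2,\qquad R(w)=\frac\beta2\|v\|^2 .$$

Each component is convex and $4$-smooth. Moreover,

$$P(w)=\tfrac\mu2x^2+\tfrac12H(v),\qquad H(v)=B(v)+\beta\|v\|^2,\qquad B(v)=\|v^+\|^2+\|v\|^2/D.$$

So $P$ is $\mu$-strongly convex and $P_*=0$.

Start at $x=1$, with $q$ coordinates of $v$ equal to $\chi_0$ and the rest zero. Then $H(\tilde v_0)\le\bar\eta\psi$ and $P(\tilde w_0)\le\mu$. Take $\eta_0=\bar\eta/8$. It lies in the stated interval because (17) implies $32J\le\kappa$.

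In an epoch with snapshot $(\tilde x,\tilde v)$, the draw $(j,\sigma,\xi)$ gives

$$x_{t+1}=(1-\eta\mu)x_t-\eta\sqrt\mu\,\sigma(v_{t,j}-\tilde v_j),\qquad(1+\eta\beta)v_{t+1}=v_t-\eta G^v_t,$$

$$G_t^v=(1+\xi)v_t^+-\xi\tilde v^++\tilde v/D+\big(v_{t,j}-\tilde v_j+\sigma\sqrt\mu\,(x_t-\tilde x)\big)\mathbf e_j,\tag{19}$$

where $\mathbf e_j$ is the $j$th unit vector.

*Step 2: a truncated process.* Along the whole run, let $\bar x$ follow the recursion $\bar x_{t+1}=(1-\eta\mu)\bar x_t$, starting from $1$. Then $x=\bar x(1+M)$, where $M$ is a martingale that starts at zero and has increments $-\eta\sqrt\mu\,\sigma(v_{t,j}-\tilde v_j)/\bar x_{t+1}$.

We modify the process in two ways. Each $\eta_k$ is replaced by the minimum of $\bar\eta$ and the running mean. In the formula for $x$, the value of $M$ is clipped to $|M|\le p^2/(32J)$. Secants are computed from $\nabla P$. We analyze this process for $J$ epochs, and show in Step 6 that with probability at least $1/2$ neither truncation acts.

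In the truncated process, $\bar x\in[3/4,1]$ and $|x_t-\tilde x|\le1/J$. Let $\mathcal A_k=\{\eta_k\ge p\bar\eta\}$. On $\mathcal A_k$, for $t\ge pm$,

$$\tilde x-x_t\ge\frac34t\eta_k\mu-\frac{p^2}{16J}\ge\frac{p^2}{8J},\qquad\text{so}\qquad\eta_k\sqrt\mu\,(\tilde x-x_t)\ge\chi_0.\tag{20}$$

*Step 3: moments.* By (19), $G_t^v$ has conditional mean $\nabla B(v_t)/2$. Its conditional second moment is at most $24(B(v_t)+B(\tilde v)+\psi)$.

Apply Lemma 1 to the variable $v$, with $a=0$ and $u=\tilde v$, and sum over the epoch. The conditional mean $\bar H$ of $H$ at the next snapshot satisfies

$$\bar H\le H(\tilde v)+48\bar\eta\,(\bar H+2H(\tilde v)+\psi).$$

Since $J\bar\eta\le1/3200$, iteration gives

$$\mathbb EH(\tilde v_k)\lesssim J\bar\eta\psi\le\psi\qquad(k\le J).\tag{21}$$

Expanding the square in the update of $v$ also gives, conditionally on step $t$,

$$(1+\eta\beta)\,\mathbb E_t\|v_{t+1}\|^2\le\|v_t\|^2-\eta B(v_t)+24\eta^2(B(\tilde v)+\psi).$$

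On $\mathcal A_k$, for $t\ge pm$, we have $(1+\eta\beta)^{-t}\le e^{-p^2m/(2r)}\le1/J$. First iterate the last inequality, and then sum it over $t\ge pm$. Using (21), we find that in epoch $k$

$$\mathbb E\big[\|v_t\|^2\mathbf 1_{\mathcal A_k}\big]\lesssim r\chi^2\quad(t\ge pm),\qquad\frac1m\sum_{pm\le t<m}\mathbb E\big[B(v_t)\mathbf 1_{\mathcal A_k}\big]\lesssim q\chi^2.\tag{22}$$

*Step 4: the snapshot lies inside the penalty.* Call a snapshot *loaded* if at least $q/8$ of its $v$-coordinates are at least $\chi_0/4$. The initial snapshot is loaded. We show that

$$\Pr(\mathcal A_k\text{ holds and }\tilde w_{k+1}\text{ is not loaded})\lesssim p.\tag{23}$$

At a cost $2p$ in probability, assume $t_k\ge2pm$. Consider the last $q$ steps of the epoch. Call such a step *clean* if its index $j$ is drawn at no other of these steps and

$$|v_{t,j}|,\quad\tilde v_j^+,\quad\bar\eta|\tilde v_j|\ \le\ \chi_0/16.$$

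The index $j$ is uniform and independent of the past. By (21) and (22), the probability that $\mathcal A_k$ holds and a given step is not clean is

$$O\big(q/D+r\chi^2/(D\chi_0^2)\big)=O(p).$$

By Markov's inequality, at most $q/8$ steps are not clean, except with probability $O(p)$. At least $q/4$ steps have $\sigma=1$, except with probability $e^{-q/8}\le p$.

At a clean step with $\sigma=1$, (19) and (20) give $(1+\eta\beta)v_{t+1,j}\ge\frac34\chi_0$. At each later step, while this coordinate is non-negative,

$$(1+\eta\beta)v_{t+1,j}\ge(1-2\eta)v_{t,j}-2\eta\tilde v_j^+.$$

Its final value is thus at least

$$\tfrac34\chi_0(1-2q\bar\eta-q/r)-q\bar\eta\chi_0/8\ge\chi_0/4.$$

This proves (23).

*Step 5: a loaded snapshot gives a small BB value.* We show that

$$\Pr(\mathcal A_k\text{ holds},\ \tilde w_k\text{ is loaded, and }\gamma_{k+1}>p\bar\eta)\lesssim p.\tag{24}$$

Write $T=t_k$, and again assume $T\ge2pm$. Fix $\lceil q/8\rceil$ coordinates $l$ with $\tilde v_l\ge\chi_0/4$. Discard those drawn in the last $r$ steps and those with $v_{T-r,l}>\chi/p$. By (22), the expected number discarded is $O(qr/D+p^2q)$. Except with probability $O(p)$, at least $q/16$ remain.

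Let $\rho=1/(1+\eta\beta)$. During the last $r$ steps, a remaining coordinate satisfies

$$v_{t+1,l}\le\rho\big(v_{t,l}-\eta(1+\xi_t)v_{t,l}^++\eta\xi_t\tilde v_l\big).\tag{25}$$

This preserves the bound $v_{t,l}\le32p^{-4}\tilde v_l$, which holds at time $T-r$. Drop the non-positive middle term in (25) and iterate from time $T-i$. We get

$$v_{T,l}\le\tilde v_l\Big(32p^{-4}+\eta\min_{i\le r}W_i\Big),\qquad W_i=\sum_{j=1}^i\rho^j\xi_{T-j}.$$

Given $\mathcal F_k$ and $T$, the sequence $W_i$ is a martingale whose increments have size in $[e^{-1},1]$. Stop it on leaving $(-p\sqrt r,\sqrt r)$, or at time $r$. Its stopped value plus $p\sqrt r+1$ is non-negative, is $O(\sqrt r)$, and has mean $O(p\sqrt r)$. Hence the upper exit has probability $O(p)$. The stopped variance, and so the expected stopping time, is $O(pr)$. Hence not exiting also has probability $O(p)$.

Except with probability $O(p)$, therefore, $\min_iW_i\le-p\sqrt r$. By (18), every remaining coordinate then has $v_{T,l}\le-\frac12p^2\bar\eta\sqrt r\,\tilde v_l$. Since $P$ is a sum of convex functions of single coordinates,

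$$s_{k+1}^Ty_{k+1}\ge\sum_l(v_{T,l}^+-\tilde v_l^+)(v_{T,l}-\tilde v_l)\gtrsim q\chi_0^2p^2\bar\eta\sqrt r\gtrsim p^8\bar\eta^2\sqrt r\,\frac\mu{J^2}.$$

By (21), both snapshots satisfy $\mathbb E\|\tilde v\|^2\lesssim J\bar\eta\psi/\beta\le J^{-2}$. So $\|s_{k+1}\|^2\le1/(pJ^2)$, except with probability $O(p)$. Combining these bounds with (18),

$$\gamma_{k+1}\lesssim\frac{J\bar\eta}{p^9\bar\eta^2\sqrt r}\le p^{3/2}\bar\eta.$$

For small $c_0$ this proves (24).

*Step 6: removing the truncations.* We always have $\gamma_k\le\min\{\Gamma,4J\}\bar\eta$. By (23) and (24), except with probability $O(p)$, either $\gamma_k\le p\bar\eta$ or one of $\mathcal A_{k-1},\mathcal A_{k-2}$ fails. For $k=1$ only $\mathcal A_0$ is involved, and it holds.

If $\Gamma\ge J$, these events never fail, since all step sizes are at least $\eta_0/J\ge p\bar\eta$. If $\Gamma<J$ and one of them fails, then $\eta_{i+1}\le\Gamma\eta_i$ gives $\gamma_k\le\Gamma^3p\bar\eta$. In both cases $\mathbb E\gamma_k\lesssim\hat\Gamma^3p\bar\eta$ for $k\ge1$. For small $c_0$,

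$$\mathbb E\max_{1\le k\le J}\frac1k\sum_{i<k}\gamma_i\le\sum_{i<J}\frac{\mathbb E\gamma_i}{i+1}\le\frac{\bar\eta}8+O(\hat\Gamma^3p\bar\eta\log J)\le\frac{\bar\eta}4.$$

So the step size is truncated with probability at most $1/4$.

By (21), the total variance of $M$ is $O(Jm\bar\eta^2\mu\psi/(\beta D))=O(p^7/J^2)$. By Doob's inequality, $M$ is clipped with probability $O(p^3)\le1/4$.

With probability at least $1/2$, the truncated process therefore coincides with Algorithm 1. On this event $x^2\ge1/2$ throughout, so $P(\tilde w_k)\ge\mu/4\ge P(\tilde w_0)/4$. ∎

**Corollary 1** Let $b=1$, $m\ge200\kappa$ and $4\mid n$, and let $\Gamma$ satisfy the condition of Theorem 1. Consider the cost of dividing the gap by five with probability $2/3$. Take the worst case over problems, starting points and $\eta_0\in[1/(mL),1/(m\mu)]$.

a) If $m\ge\kappa^{4/3}$, polylogarithmically many epochs suffice. If $m\le\min\{n,\kappa^{4/3-\alpha}\}$ for a fixed $\alpha>0$, then $\Omega(\kappa^{\alpha/32})$ epochs are needed, even for $\Gamma=\infty$.

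b) If $\Gamma$ is polylogarithmic and $m\le n$, the number of epochs is $\tilde\Theta(1+\kappa^{2/3}/\sqrt m)$.

c) If $\Gamma$ is polylogarithmic and $n\ge\kappa$, the gradient complexity for the best admissible $m$ is $\tilde\Theta(n+\sqrt n\,\kappa^{2/3})$. At $n=\kappa$ it is $\tilde\Theta(\kappa^{7/6})$.

**Proof** The upper bounds follow from Theorem 1 and (16). In a), the right side of (17) is at least $c\kappa^{3\alpha/2}$, and its left side is $O(J^{46})$. Part b) follows directly from (17).

For c), an epoch has expected cost of order $n+m$, and at least one epoch is needed. Up to logarithms, (17) gives a cost of at least $n\kappa^{2/3}/\sqrt m$ when $m\le n$, and at least $m^{1/3}n^{1/6}\kappa^{2/3}$ when $m\ge n$. Both are at least $\sqrt n\,\kappa^{2/3}$. ∎

Both proofs locate the loss in the same place: the older end of the secant is also the snapshot that generates the noise. This suggests taking both ends at random times of one epoch.

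**Theorem 3** Modify Algorithm 1 as follows. Draw a second, independent uniform index $t_k'$, run the inner loop up to $\max\{t_k,t_k'\}$, and replace line 7 by

$$s_{k+1}=w_{t_k}-w_{t_k'},\qquad y_{k+1}=g_{t_k}-g_{t_k'}.$$

Then Theorem 1 holds with $N=1$. With $b=1$ and $m=\max\{n,\lceil200\kappa\rceil\}$, the complexity is $\tilde O((n+\kappa)\log(1/\varepsilon))$.

**Proof** Lemmas 1–5 are unaffected. Condition on $\mathcal F_k$, and write $t=t_k$ and $t'=t_k'$. By symmetry,

$$\mathbb E\,s_{k+1}^Ty_{k+1}=2\,\mathbb E(g_t-a)^T(w_t-\tilde w_k)-2\,\mathbb E(g_t-a)^T(w_{t'}-\tilde w_k).$$

The first term is $O(\sqrt{\delta_k\Delta_k}\log m)$, by Lemma 3 with $\omega=0$. In the second, averaging over $t$ replaces $g_t-a$ by $(\pi_0-\pi_m)/\tau$. By (6) and the Cauchy–Schwarz inequality, that term is $O(\sqrt{\delta_k\Delta_k})$. So the second bound in (14) holds with $N=1$.

Also $\mathbb E\|s_{k+1}+(t-t')\eta_ka\|^2\lesssim\tau\delta_k$, and $|t-t'|\ge m/4$ with probability at least $1/2$. The end of the proof of Lemma 6 now gives its conclusion with $N=1$ for the pair $(s_{k+1},y_{k+1})$. The proof of Theorem 1 applies with $\gamma_{k+1}$ in place of $\gamma_{k+2}$. Each epoch needs one additional full gradient, at $w_{t_k'}$. ∎

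## CONCLUSION

The mean of past BB values tunes mS2GD for every closed convex regularizer, with no lower safeguard on the step size. Each of three features has a role in the proof. The subgradient secant keeps the step size stable, the random stopping time controls the subgradients, and the mean prevents the step size from collapsing.

With secants between consecutive snapshots, the tuned rate is recovered up to logarithms once $mb\ge\kappa^{4/3}$. For $b=1$ this exponent cannot be lowered. With secants inside one epoch, an inner loop of order $b\kappa$ is enough.

The results concern the averaged rule and still require $m\ge200b\kappa$. They do not determine the complexity of the rule that uses only the latest BB value. For the uncapped mean, the threshold is sharp but the exact exponent below it remains open. The logarithmic factors have not been optimized.
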